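# Curvature Can Accelerate Bundle Methods with Geodesically Convex Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of 1-Lipschitz, geodesically convex functions on the unit ball of an $n$-dimensional Riemannian manifold. Each oracle call returns a geodesically convex minorant that is exact at the query point, and only oracle calls are counted. In Euclidean and in hyperbolic space, accuracy $n^{-1/2}$ then requires $\Omega(n)$ calls. For large $n$ we construct Hadamard manifolds, with curvature pinched arbitrarily closely around $-n^{-6/25}$, on which a level bundle method reaches this accuracy in $O(n^{24/25}\ln^{3/2}n)$ calls for every objective. The reason is that every convex set of large mean width in these manifolds contains a large ball.

Conversely, on every complete manifold with sectional curvature in $[-1,1]$ and injectivity radius at least $3$, accuracy $\varepsilon$ requires at least $\min\{n,\,n^{1/4}/\varepsilon,\,\varepsilon^{-2}\}$ calls up to a logarithmic factor, even for randomized methods. This lower bound also covers ordinary subgradient oracles. Whether the acceleration extends to them remains open.

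## 1 Introduction

Non-smooth, geodesically convex problems arise in the computation of medians and enclosing balls and in the processing of manifold-valued data. Their basic form is

$$\text{Minimize } f(p),\quad p\in\mathcal B, \tag{1.1}$$

where $\mathcal B$ is the closed unit ball around a point $o$ of an $n$-dimensional Riemannian manifold $\mathcal M$, and $f$ is geodesically convex and 1-Lipschitz. Other radii and Lipschitz constants are obtained by rescaling. A point $p$ with $f(p)\le\min_{\mathcal B}f+\varepsilon$ is called an $\varepsilon$-minimizer.

In Euclidean space, finding an $\varepsilon$-minimizer takes $\min\{n,\varepsilon^{-2}\}$ oracle calls, up to a logarithmic factor [NY83]. On manifolds, the subgradient method needs $O(\varepsilon^{-2})$ calls, with a constant that deteriorates with negative curvature [ZS16]. Bergmann, Herzog and Jasa [BHJ26] proposed a convex bundle method for manifolds of bounded sectional curvature, in which each stored subgradient is penalized by a curvature-dependent remainder. Rates for a proximal bundle method were obtained in [DGM26].

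In all of these results, curvature is a cost. On hyperbolic space this cost is unavoidable [CB23], and its exact order is now known [Cri26, Wu+26]. These lower bounds rely on totally geodesic hypersurfaces, which a generic manifold does not possess [LP21]. They leave open whether a less symmetric geometry can make (1.1) *easier* than it is in flat space. Favorable rates are known for horospherically convex objectives [CK25], but these form a much smaller class.

The obstacle faced in [BHJ26] is that the linearization $f(p)+(X,\log_p\,\cdot\,)$ is not geodesically convex. We consider the setting in which the bundle consists of convex minorants instead. For a maximum of convex functions, the oracle returns an active one. In Euclidean space this brings no advantage in the worst case, since the minorant may be affine.

### Contributions

We show that, in this setting, curvature can lower the complexity by a power of the dimension, and we bound that power.

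Our manifolds are random perturbations of hyperbolic space. Theorem 3.3 shows that a convex subset of their unit ball with mean width at least $Cn^{-1/25}\ln n$ contains a ball of radius $n^{-12/25}$. This is a quantitative, high-dimensional counterpart of a result of Lytchak and Petrunin [LP21], by which connected convex sets in a generic manifold either lie in a geodesic or have interior points. Nothing of this kind holds in constant curvature, where hyperplanes are wide and have no interior.

Algorithm 4.1 exploits this rigidity. It first removes all large balls from the level set of its model, which forces the mean width to be small. It then reduces the mean width at a steady rate. At accuracy $\varepsilon=n^{-1/2}$, the results compare as follows.

| Manifold | Calls to the cut oracle |
|---|---|
| Constant curvature in $[-1,0]$ | $\Omega(n)$ (Remark 6.7) |
| The manifolds of Section 3 | $O(n^{24/25}\ln^{3/2}n)$ (Theorem 5.3) |
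| Any manifold satisfying Assumption 2.1 | $\Omega(n^{3/4}/\sqrt{\ln n})$ (Theorem 6.6) |

The lower bound rests on the remainder that [BHJ26] estimates in the worst direction. We estimate it in a random direction and on all scales simultaneously. It follows that taking the geodesic convex hull of a small set essentially preserves its mean width (Theorem 6.3). In particular, the Euclidean bound $\varepsilon^{-2}$ holds up to a logarithm once $n\ge\varepsilon^{-4}$, for bounded curvature of either sign.

### Organization

Section 2 fixes the setting. Section 3 constructs the manifolds and proves the rigidity of their convex sets. The method is stated in Section 4 and analyzed in Section 5. Section 6 contains the lower bound, and Section 7 lists what remains open.

## 2 Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Riemannian metric and norm, $B_r(p)$ for closed balls, and $\mathrm P_{p\leftarrow q}$ for parallel transport along the minimal geodesic. The space $T_o\mathcal M$ is identified with $\mathbb R^n$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Convexity on $\mathcal M$ always means geodesic convexity. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$, $\kappa$, $\varepsilon$ or $f$.

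**Assumption 2.1.** The manifold $\mathcal M$ is smooth and complete, its sectional curvature lies in $[-\kappa,\kappa]$ with $\kappa\le1$, and its injectivity radius is at least $3$.

Under this assumption, balls of radius less than $3/2$ are strongly convex, and the distance to the center is convex on them.

**Definition 2.2.** A *cut oracle* for $f$ returns, at each $p\in\mathcal B$, a continuous convex function $F\le f$ on $\mathcal B$ with $F(p)=f(p)$, together with a subgradient $X\in\partial F(p)$ with $\|X\|\le1$.

Since $X\in\partial f(p)$, lower bounds for cut oracles also apply to subgradient oracles. A method has to succeed for every cut oracle, and its computations between calls are not counted.

Throughout, $g$ is a standard Gaussian vector in $\mathbb R^n$. The *mean width* of a nonempty compact set $Z\subseteq\mathcal B$ is

$$w(Z):=n^{-1/2}\,\mathbb E\max_{y\in Z}\langle g,\log_oy\rangle .$$

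The error made by moving a linearization from $q$ to $p$ is described by the *remainder*

$$\Phi(p,q,y):=\log_py-\log_pq-\mathrm P_{p\leftarrow q}\log_qy .$$

The following standard estimates are derived in Appendix A.

**Lemma 2.3.** Let Assumption 2.1 hold, and let $p,q,y\in\mathcal B$ have mutual distances at most $s$.

1. The map $\log_o$ is 2-bi-Lipschitz on $\mathcal B$. For $p\in B_{3/10}(o)$, the Hessian of $\operatorname{dist}^2(p,\cdot)$ has eigenvalues in $[1,3]$ on $B_{3/10}(o)$.
2. The covariant derivatives of $\mathrm P_{p\leftarrow q}$ in $p$ and in $q$ have norm at most $C\kappa\operatorname{dist}(p,q)$. Moreover, $\|D_q\log_pq-\mathrm P_{p\leftarrow q}\|\le C\kappa s^2$.
3. The covariant derivative of $\Phi$ in each argument has norm at most $C\kappa s^2$, and $\|\Phi(p,q,y)\|\le C\kappa s^2\operatorname{dist}(p,q)$.

On Hadamard manifolds we also use the following facts [BH99, Stu03].

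- The map $\log_o$ is 1-Lipschitz, and $\operatorname{dist}^2(o,\cdot)$ has Hessian at least $2$.
- The projection $\operatorname{proj}_Z$ onto a closed convex set is non-expansive, and $\operatorname{dist}(\cdot,Z)$ is convex.
- A bounded random point $Y$ of such a set has a unique *Karcher mean* $x\in Z$, characterized by $\mathbb E\log_xY=0$.

## 3 Rigidity of Wide Convex Sets

An *algebraic curvature tensor* is a 4-linear form $A$ on $\mathbb R^n$ with the symmetries of the Riemann tensor. Its norm $\|A\|$ is its supremum over unit vectors, and the vector $A(a,b)z$ is defined by $\langle A(a,b)z,v\rangle=A(a,b,z,v)$. We need a tensor that is far from zero on every large subspace.

**Lemma 3.1.** For all large $n$ there is an algebraic curvature tensor $A$ with $\|A\|\le1$ such that

$$\sum_{i<j<l}\big[A(e_i,e_j,e_l,v)+A(e_i,e_l,e_j,v)\big]^2\ge c\,\frac{k^3}{n}$$

for every $k\ge n^{2/3}$ and every orthonormal system $e_1,\dots,e_{k-1},v$.

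*Proof.* Let $G$ be a standard Gaussian element of the space of algebraic curvature tensors, with respect to the Hilbert–Schmidt product. Its law is orthogonally invariant, and its values on unit vectors have variance at most $1$. A union bound over a $1/8$-net of the sphere gives $\|G\|\le C\sqrt n$ with probability at least $1-e^{-n}$.

Fix an orthonormal system and form the $\binom{k-1}3$ brackets with $G$ in place of $A$. They are jointly Gaussian. They are also independent, because replacing a suitable $e_i$ by $-e_i$ changes the sign of exactly one of any two of them.

Their common variance does not depend on $n$, since the projection onto curvature tensors is a fixed linear combination of index permutations. It is positive, because the bracket equals $2$ for the tensor $h(a,v')h(b,z)-h(a,z)h(b,v')$ in the variables $(a,b,z,v')$. Here $h$ is the symmetric form with $h(e_i,v)=h(e_j,e_l)=1$ and all other entries zero.

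Hence the sum of squares is at least $ck^3$, except with probability $e^{-ck^3}$. The orthonormal systems have a net of precision $1/n$ per vector and of size at most $(Cn)^{nk}$. As $k\ge n^{2/3}$, a union bound over this net and over $k$ succeeds with probability tending to $1$. Passing from the net to an arbitrary system changes each bracket by at most $8\|G\|/n=o(1)$. Thus $A=G/(C\sqrt n)$ has both properties. ∎

For the rest of this section and in Sections 4 and 5, fix a small $\eta\in(0,1]$, let $n$ be large depending on $\eta$, and set

$$\kappa:=n^{-6/25}.$$

Constants may now depend on $\eta$. Let $\chi$ be a fixed smooth function that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Define

$$\mathrm R_0(a,b,z,v):=\langle a,v\rangle\langle b,z\rangle-\langle a,z\rangle\langle b,v\rangle,\qquad \mathrm R:=\eta A-\mathrm R_0 .$$

Let $\mathcal M_n$ be $\mathbb R^n$, with $o=0$ and the metric

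$$\|v\|_x^2=|v|^2+\frac{\sinh^2(\sqrt\kappa|x|)-\kappa|x|^2}{\kappa|x|^4}\,\mathrm R_0(v,x,x,v)-\frac{\eta\kappa}3\,\chi(|x|)\,A(v,x,x,v). \tag{3.1}$$

The first two terms form the hyperbolic metric of curvature $-\kappa$ in normal coordinates.

**Lemma 3.2.** The sectional curvature of $\mathcal M_n$ differs from $-\kappa$ by at most $C_0\eta\kappa$, where $C_0$ is absolute. For $\eta<1/C_0$, $\mathcal M_n$ is a Hadamard manifold and $\log_oy=y$. Geodesics in $\mathcal B$ satisfy $|\ddot\gamma|\le C\kappa|\dot\gamma|^2$. For $a,b\in\mathcal B$, the geodesic midpoint and the logarithm satisfy

$$\begin{aligned}\operatorname{mid}(a,b)&=\tfrac12(a+b)+\tfrac\kappa{12}\mathrm R(a,b)(b-a)+O(\kappa^2),\\ \log_ab&=b-a+\tfrac\kappa3\mathrm R(a,b)(b-a)+O(\kappa^2),\end{aligned}\tag{3.2}$$

and $b\mapsto\log_ab-b$ is $C\kappa$-Lipschitz on $\mathcal B$.

*Proof.* The last term of (3.1) and its first two derivatives in $x$ are $O(\eta\kappa)$ as multilinear maps. The curvature tensor consists of four second derivatives of the metric and two inner products of Christoffel maps. It therefore changes by $O(\eta\kappa)$, uniformly in $n$.

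The metric is hyperbolic outside a compact set, hence complete. It satisfies $(x,v)_x=\langle x,v\rangle$, so the coordinates are normal at $o$.

On $\mathcal B$, the metric equals $|v|^2-\frac\kappa3\mathrm R(v,x,x,v)$ up to an error that is $O(\kappa^2)$ together with its derivative. The geodesic equation thus reads

$$\ddot\gamma=-\tfrac{2\kappa}3\mathrm R(\gamma,\dot\gamma)\dot\gamma+O(\kappa^2|\dot\gamma|^2).$$

For the geodesic $\gamma\colon[0,1]\to\mathcal B$ from $a$ to $b$, this first gives $\dot\gamma=b-a+O(\kappa)$. Substituting back gives $\ddot\gamma=-\frac{2\kappa}3\mathrm R(a,b)(b-a)+O(\kappa^2)$, and integrating twice yields (3.2).

Finally, parallel transport along geodesics in $\mathcal B$ is $\mathrm{id}+O(\kappa)$ in coordinates. The last claim follows from Lemma 2.3(2), applied with curvature bound $2\kappa$. ∎

The idea of the next proof is to take iterated midpoints of three random points of a convex set. Correlating the points does not change their Euclidean average. Through the cubic term in (3.2), however, it moves the average midpoint in any prescribed direction.

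**Theorem 3.3.** There is a constant $C_1\ge1$ such that every closed convex set $Z\subseteq\mathcal B\subseteq\mathcal M_n$ with

$$w(Z)\ge C_1\kappa^{1/6}(1+\ln n)$$

contains a ball of radius $\kappa^2$.

*Proof.* Put $\vartheta:=C_1\kappa^{1/6}=C_1n^{-1/25}$. The constants below do not depend on $C_1$.

*Step 1: a random point of $Z$ that is correlated with a Gaussian.* The function $h(g)=\max_{y\in Z}\langle g,y\rangle$ is convex in the Euclidean sense, and $Y:=\nabla h(g)$ lies in $Z$ almost surely. The matrix $\Theta:=\mathbb E[Yg^{\mathsf T}]$ is the Hessian at $0$ of $\mathbb E\,h(\cdot+g)$, so it is symmetric and positive semidefinite. Its trace is $\sqrt n\,w(Z)$.

Let $t_1\ge\dots\ge t_n$ be its eigenvalues. Since $\sum_{k\le n}1/k\le1+\ln n$, there is a $k$ such that $t:=t_k$ satisfies $kt\ge\vartheta\sqrt n$. Bessel's inequality gives $kt^2\le\mathbb E|Y|^2\le1$. Therefore $k\ge\vartheta^2n\ge n^{2/3}$.

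Let $E$ be spanned by the first $k$ eigenvectors. Denote by $\Theta_E$ the restriction of $\Theta$ to $E$ and by $g_E$ the projection of $g$ onto $E$. With an independent standard Gaussian $g'$ in $E$, set

$$\xi:=t\,\Theta_E^{-1}g_E+(\mathrm{id}-t^2\Theta_E^{-2})^{1/2}g'.$$

Then $\xi$ is a standard Gaussian in $E$, and

$$\mathbb E\big[Y\langle\xi,e\rangle\big]=te\quad\text{for all }e\in E. \tag{3.3}$$

*Step 2: correlated pairs.* Let $V$ be a symmetric operator on $E$ with $\|V\|\le1$. Take two standard Gaussians in $E$ that are jointly Gaussian with cross-covariance $V$. Given them, draw $a$ and $a'$ independently from the corresponding conditional laws of $Y$ given $\xi$. We call $(a,a')$ a *$V$-pair*. Each of $a,a'$ has the law of $Y$.

Let $F,G\colon Z\to\mathbb R^n$ be bounded by a constant. Expand $\mathbb E[F(Y)\mid\xi]$ and $\mathbb E[G(Y)\mid\xi]$ in Hermite polynomials, in an eigenbasis of $V$. In their correlation, a term of degree $d$ is multiplied by a product of $d$ eigenvalues of $V$. By the Cauchy–Schwarz inequality,

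$$\mathbb E\langle F(a),G(a')\rangle=\langle\mathbb EF(Y),\mathbb EG(Y)\rangle+\sum_{j,l}V_{jl}\big\langle\mathbb E[F(Y)\xi_j],\mathbb E[G(Y)\xi_l]\big\rangle+O(\|V\|^2). \tag{3.4}$$

The middle term does not depend on the orthonormal basis of $E$.

*Step 3: the center.* Put $y(a,a',b):=\operatorname{mid}(b,\operatorname{mid}(a,a'))$, which lies in $Z$ whenever $a,a',b$ do. Let $x\in Z$ be the Karcher mean of $y(a,a',b)$ for three independent copies of $Y$. We claim that

$$\max_{y\in Z}\langle v,\log_xy\rangle\ge5\kappa^2\quad\text{whenever }|v|=1. \tag{3.5}$$

Fix $v$. With $\bar a=(a+a')/2$ and $\bar y=(b+\bar a)/2$, formula (3.2) gives

$$\log_xy(a,a',b)=\bar y-x+\tfrac\kappa{24}\mathrm R(a,a')(a'-a)+\tfrac\kappa{12}\mathrm R(b,\bar a)(\bar a-b)+\tfrac\kappa3\mathrm R(x,\bar y)(\bar y-x)+O(\kappa^2).$$

Pair this with $v$ and expand it into a bounded number of monomials in $a,a',b$. The monomials that contain all three variables add up to

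$$\tfrac\kappa{48}\big[\mathrm R(b,a,a',v)+\mathrm R(b,a',a,v)\big]. \tag{3.6}$$

The bracket is a symmetric bilinear form in $(a,a')$. Let $M(b)$ be the operator that represents its restriction to $E$. It is linear in $b\in\mathbb R^n$, and $\|M(b)\|\le6|b|$. The operator

$$U(\xi):=\frac{M(\xi)}{12\sqrt k}\,\mathbf 1\{|\xi|\le2\sqrt k\}$$

has norm at most $1$ and mean zero.

For $\tau\in[0,1]$, draw $(b,\xi)$ with the law of $(Y,\xi)$, and then draw a $\tau U(\xi)$-pair $(a,a')$. Let $\phi(\tau)$ be the resulting expectation of $\langle v,\log_xy(a,a',b)\rangle$. By the choice of $x$, we have $\phi(0)=0$. We compare $\phi(\tau)$ with $\phi(0)$ monomial by monomial.

- The laws of $(a,b)$ and of $(a',b)$ do not depend on $\tau$. Monomials that lack $a$ or $a'$ therefore keep their expectation. This includes all terms without a factor $\kappa$.
- A monomial that contains $a$ and $a'$ but not $b$ has degree at most $3$, so it is linear in $a$ or in $a'$. It thus has the form $\kappa\langle F(a),G(a')\rangle$ with bounded $F,G$. By (3.4) and $\mathbb EU=0$, its expectation changes by $O(\kappa\tau^2)$.
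- By (3.3) and (3.4), the expectation of (3.6) changes by $\frac\kappa{48}\tau\theta+O(\kappa\tau^2)$, where $\theta:=t^2\,\mathbb E\langle U(\xi),M(b)\rangle_{\mathrm{HS}}$.

Dropping the indicator in $U$ changes $\theta$ by at most $Ct^2k\,e^{-ck}\le Ce^{-ck}$. Using (3.3) once more, we find for every orthonormal basis of $E$ that

$$\theta\ge\frac{t^3}{12\sqrt k}\sum_{i=1}^k\|M(e_i)\|_{\mathrm{HS}}^2-Ce^{-ck}.$$

Choose $e_1,\dots,e_{k-1}$ orthogonal to $v$. On these vectors $\mathrm R_0(\cdot,\cdot,\cdot,v)$ vanishes, so Lemma 3.1 bounds the sum below by $ck^3/n$. Moreover, $t^3k^{5/2}/n\ge(tk)^3/n^{3/2}\ge\vartheta^3$. Hence $\theta\ge c\vartheta^3$, and

$$\phi(\tau)\ge\kappa\,(c\vartheta^3\tau-C\tau^2)-C\kappa^2 .$$

For $\tau$ a small multiple of $\vartheta^3$, the right-hand side is at least $(cC_1^6-C)\kappa^2$. This proves (3.5) if $C_1$ is large.

*Step 4: the ball.* Suppose that some $z\in B_{\kappa^2}(x)$ lies outside $Z$, and let $q=\operatorname{proj}_Zz$. Then $\operatorname{dist}(x,q)\le\kappa^2$. The unit vector $\nu$ at $q$ that points to $z$ satisfies $(\nu,\log_qy)\le0$ on $Z$. By Lemma 2.3(3),

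$$(\mathrm P_{x\leftarrow q}\nu,\log_xy)\le\operatorname{dist}(x,q)+\|\Phi(x,q,y)\|\le2\kappa^2\quad\text{for all }y\in Z.$$

The functional $(\mathrm P_{x\leftarrow q}\nu,\cdot)$ has Euclidean norm at least $1/2$. This contradicts (3.5). ∎

## 4 Presentation of the Method

The method needs a center for a nonempty closed convex set $Z\subseteq\mathcal B\subseteq\mathcal M_n$. By Lemma 3.2 and the identity $|y|=\operatorname{dist}(o,y)$, we can fix $\lambda=C\kappa$ such that

$$y\mapsto\langle g,y\rangle-\lambda|g|\,|y|^2 \tag{4.1}$$

has second derivative at most $-2\kappa|g|$ along unit-speed geodesics in $\mathcal B$. For $g\ne0$, let $Y_Z(g)$ be the unique maximizer of (4.1) on $Z$, and let $\psi_Z(g)$ be the maximum. We define $\operatorname{center}(Z)$ to be the Karcher mean of $Y_Z(g)$.

**Algorithm 4.1 (level bundle method with convex cuts).**

*Input:* a cut oracle and an accuracy $\varepsilon>0$.

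Set $r:=\kappa^2$, $N_1:=\lfloor8/r^2\rfloor+1$ and $p^{(1)}:=o$. For $k=1,2,\dots$ do the following.

1. Call the oracle at $p^{(k)}$ and add its answer $(F^{(k)},X^{(k)})$ to the bundle.
2. Form the level set
$$Z^{(k)}:=\Big\{y\in\mathcal B:\ \max_{j\le k}F^{(j)}(y)\le\min_{j\le k}f(p^{(j)})-\varepsilon\Big\}.$$
3. If $Z^{(k)}=\emptyset$, return the best iterate.
4. If $k<N_1$, set $p^{(k+1)}:=\operatorname{proj}_{\mathcal B}\exp_{p^{(k)}}\big(-\tfrac r4X^{(k)}/\|X^{(k)}\|\big)$.
5. If $k\ge N_1$, set $p^{(k+1)}:=\operatorname{center}(Z^{(k)})$.

Some comments are in order.

1. The sets $Z^{(k)}$ are closed, convex and decreasing, as in Euclidean level methods [LNN95]. Since all cuts lie below $f$, an empty level set certifies that the returned point is an $\varepsilon$-minimizer.
2. The subgradient inequality gives
$$(X^{(j)},\log_{p^{(j)}}y)\le-\varepsilon\quad\text{for all }y\in Z^{(k)}\text{ and }j\le k. \tag{4.2}$$
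In particular, $X^{(k)}\neq0$ in step 4.
3. The center is a regularized Steiner point. Pairing the Steiner point with the mean width as a potential is an idea from Euclidean convex body chasing [BKLLS20].
4. The method is deterministic. We do not claim that steps 3 and 5 can be carried out efficiently.

## 5 Convergence of the Method

The first phase is analyzed by the usual argument for subgradient methods.

**Lemma 5.1.** If the method reaches iteration $N_1$, then $Z^{(N_1)}$ contains no ball of radius $r$.

*Proof.* Suppose that $B_r(z)\subseteq Z^{(N_1)}$. Fix $k\le N_1$, and put $p=p^{(k)}$ and $u=X^{(k)}/\|X^{(k)}\|$.

Since $\kappa$ is small, $\exp_p$ is 2-Lipschitz on vectors of norm at most $3$. Hence $\exp_p(\log_pz+\frac r2u)\in B_r(z)$, and (4.2) gives $(u,\log_pz)\le-r/2$. The Hessian of $\operatorname{dist}^2(\cdot,z)$ is at most $4$ on $B_2(o)$. The point $p^+$ given by the formula in step 4 therefore satisfies

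$$\operatorname{dist}^2(p^+,z)\le\operatorname{dist}^2(p,z)-\tfrac{r^2}4+\tfrac{r^2}8 .$$

Summing over $k\le N_1$ yields $0\le1-N_1r^2/8$, a contradiction. ∎

For the second phase we use the potential $\Psi(Z):=\mathbb E\,\psi_Z(g)$. For nonempty $Z$, it satisfies

$$-\lambda\sqrt n\le\Psi(Z)\le\sqrt n\,w(Z). \tag{5.1}$$

Note that the linearizations in (4.2) may deviate from affine functions by about $\kappa$, which is far larger than $\varepsilon$. The strong concavity of (4.1) absorbs this error.

**Lemma 5.2.** Let $\varepsilon\ge n^{-2/3}$ and $k\ge N_1$. If $Z^{(k+1)}\ne\emptyset$, then

$$\Psi(Z^{(k)})-\Psi(Z^{(k+1)})\ge c\,\varepsilon/\sqrt{\ln n}.$$

*Proof.* Write $Y,Y'$ for the maximizers of (4.1) on $Z^{(k)}$ and $Z^{(k+1)}$. Put $p=p^{(k+1)}$ and $\Delta:=\psi_{Z^{(k)}}-\psi_{Z^{(k+1)}}$. Strong concavity along the geodesic from $Y$ to $Y'$, which lies in $Z^{(k)}$, gives the first inequality in

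$$\kappa|g|\,|Y-Y'|^2\le\Delta(g)\le3|g|. \tag{5.2}$$

The second holds because $Y,Y'\in\mathcal B$.

By Danskin's theorem, $\nabla\psi_Z=Y_Z-\lambda|Y_Z|^2g/|g|$. Hence $\nabla\Delta$ differs from $Y-Y'$ by at most $C\kappa|Y-Y'|$. By Lemma 3.2, so does $\log_pY-\log_pY'$. Since $\mathbb E\log_pY=0$ and $Y'$ satisfies (4.2) with $j=k+1$, we obtain

$$\varepsilon\le\big\|\mathbb E[\log_pY-\log_pY']\big\|\le2\,|\mathbb E\nabla\Delta|+C\kappa\,\mathbb E|Y-Y'|. \tag{5.3}$$

Gaussian integration by parts gives $\mathbb E\nabla\Delta=\mathbb E[g\Delta]$. For a unit vector $e$, split $\mathbb E[\langle e,g\rangle\Delta]$ at $\langle e,g\rangle=3\sqrt{\ln n}$ and use $0\le\Delta\le3|g|$. This shows

$$|\mathbb E\nabla\Delta|\le3\sqrt{\ln n}\;\mathbb E\Delta+Cn^{-3/2}.$$

By (5.2) and the inequality of arithmetic and geometric means,

$$\kappa\,\mathbb E|Y-Y'|\le\mathbb E\sqrt{\kappa\Delta/|g|}\le\mathbb E\Delta+C\kappa/\sqrt n .$$

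Both $n^{-3/2}$ and $\kappa/\sqrt n=n^{-37/50}$ are $o(\varepsilon)$. The claim now follows from (5.3). ∎

We can now prove the main result.

**Theorem 5.3.** For every $\delta\in(0,1)$ there are $C_\delta$ and $n_\delta$ with the following property. For each $n\ge n_\delta$, there is an $n$-dimensional Hadamard manifold $\mathcal M_n$ with sectional curvature in

$$\big[-(1+\delta)\,n^{-6/25},\ -(1-\delta)\,n^{-6/25}\big]$$

such that, for every convex 1-Lipschitz $f$ on $\mathcal B$, every cut oracle and every $\varepsilon\ge n^{-2/3}$, Algorithm 4.1 returns an $\varepsilon$-minimizer after at most

$$C_\delta\Big(n^{24/25}+\frac{n^{23/50}\ln^{3/2}n}{\varepsilon}\Big)$$

calls. For $\varepsilon=n^{-1/2}$, this is $O(n^{24/25}\ln^{3/2}n)$.

*Proof.* Take $\eta=\min\{1,\delta/C_0\}$ in Lemma 3.2. The first phase makes at most $N_1\le Cn^{24/25}$ calls. If the method has not stopped by then, Lemma 5.1 and Theorem 3.3 give

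$$w(Z^{(N_1)})\le Cn^{-1/25}\ln n .$$

By (5.1), the potential can afterwards decrease by at most $Cn^{23/50}\ln n$ while the level set is nonempty. Lemma 5.2 bounds the number of remaining iterations. ∎

The acceleration has a purely geometric consequence, which involves no oracle.

**Corollary 5.4.** Let $h=\lceil2C_\delta\,n^{24/25}\ln^{3/2}n\rceil$. Consider a finite family of closed convex subsets of $\mathcal M_n$, any $h$ or fewer of which have a common point in $\mathcal B$. Then some point of $\mathcal B$ is within distance $n^{-1/2}$ of all of them.

*Proof.* Let $f$ be the maximum of the distances to the sets, and let the oracle return an active distance function. Run Algorithm 4.1 with $\varepsilon=n^{-1/2}$. At most $h$ sets enter the bundle, so all cuts vanish at a common point of $\mathcal B$. The final level set is empty, hence the best value is less than $\varepsilon$. ∎

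This improves on the Euclidean no-dimension Helly theorem [ABMT20], where the same conclusion requires $h>n/16$. Indeed, consider the half-spaces $\langle v_i,\cdot\rangle\le-2n^{-1/2}$, where the unit vectors $v_0,\dots,v_n$ form a regular simplex. For $|I|\le n/16$, those indexed by $I$ contain the point $-4n^{-1/2}\sum_{i\in I}v_i\in\mathcal B$. Yet every point has distance at least $2n^{-1/2}$ from one of them.

## 6 Limits of the Acceleration

From now on, $\mathcal M$ is any manifold satisfying Assumption 2.1, and all constants are absolute.

### 6.1 Mean Width of Convex Hulls

Let $\rho\le1/10$, and let $Q\subseteq B_\rho(o)$ be nonempty and compact. Its *hull* $H$ is the smallest closed convex subset of $B_\rho(o)$ that contains $Q$. We access $H$ through a maximum principle.

**Lemma 6.1.** Let $h$ be $C^2$ near $q\in H$, with positive definite Hessian at $q$. If $q$ is a local maximizer of $h$ on $H$, then $q\in Q$.

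*Proof.* Suppose that $q\notin Q$. Subtract a small multiple of $\operatorname{dist}^2(q,\cdot)$ from $h$. There is then a small closed ball $D$ around $q$, disjoint from $Q$, such that $h$ is convex on $D$ and $q$ is its only maximizer on $H\cap D$.

Choose $\alpha<h(q)$ above all values of $h$ on $H\cap\partial D$. The set $O=\{y\in H\cap D:h(y)>\alpha\}$ is relatively open in $H$. A geodesic with endpoints in $H\setminus O$ cannot meet $O$. Indeed, $h\le\alpha$ holds at both ends of any maximal subinterval in $O$, and $h$ is convex along it. Thus $H\setminus O$ is closed, convex and contains $Q$, contradicting the minimality of $H$. ∎

Put $s_j:=2^{-j}\rho$ and $q_0:=o$. A *$j$-chain* is a tuple $\mathbf q=(q_1,\dots,q_{j+2})$ of points of $H$ with $\operatorname{dist}(q_i,q_{i+1})\le s_i$ for $0\le i\le j+1$. Its remainder, transported to $o$, is

$$\Phi_j(\mathbf q):=\mathrm P_{q_0\leftarrow q_1}\cdots\mathrm P_{q_{j-1}\leftarrow q_j}\,\Phi(q_j,q_{j+1},q_{j+2}).$$

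Lemma 2.3 gives $|\Phi_j|\le C\kappa s_j^3$. We can therefore define seminorms on $\mathbb R^n$ by

$$\mathsf r_j(u):=s_j^{-2}\sup_{\mathbf q}|\langle u,\Phi_j(\mathbf q)\rangle|,\qquad\mathsf r_H(u):=\sum_{j\ge0}\mathsf r_j(u).$$

They increase with $H$. The next proof uses successive quadratic perturbations, in the manner of the Borwein–Preiss variational principle [BP87].

**Lemma 6.2.** For every $u\in\mathbb R^n$,

$$\max_{y\in H}\langle u,\log_oy\rangle\le\max_{y\in Q}\langle u,\log_oy\rangle+65\rho^2\,\mathsf r_H(u).$$

*Proof.* Fix $\mu>0$, and set $\lambda_j=16\,\mathsf r_j(u)+\mu2^{-j}$ and $\Lambda=4\sum_j\lambda_j$. We construct points $q_1,q_2,\ldots\in H$ inductively. Starting from $u_0=u$ and $\ell_0=\langle u,\log_o\cdot\,\rangle$, they define

$$u_{j+1}=\mathrm P_{q_{j+1}\leftarrow q_j}u_j,\qquad\ell_{j+1}=\ell_j(q_{j+1})+(u_{j+1},\log_{q_{j+1}}\cdot\,),$$

$$h_j=\ell_j+\Lambda\operatorname{dist}^2(o,\cdot)-\sum_{i<j}\lambda_i\operatorname{dist}^2(q_{i+1},\cdot),\qquad H_j=H\cap B_{s_j}(q_j).$$

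Let $q_1$ maximize $h_0$ on $H$. Assume that $q_{j+1}$ maximizes $h_j$ on $H_{j+1}$. For $y\in H_{j+1}$, the tuple $(q_1,\dots,q_{j+1},y)$ is a $j$-chain, so

$$|\ell_j(y)-\ell_{j+1}(y)|=|\langle u,\Phi_j(q_1,\dots,q_{j+1},y)\rangle|\le s_j^2\,\mathsf r_j(u). \tag{6.1}$$

Since $h_{j+1}(q_{j+1})=h_j(q_{j+1})$, it follows that

$$h_{j+1}(y)\le h_{j+1}(q_{j+1})+s_j^2\,\mathsf r_j(u)-\lambda_j\operatorname{dist}^2(q_{j+1},y).$$

Let $q_{j+2}$ maximize $h_{j+1}$ on $H_{j+1}$. The last inequality gives $\operatorname{dist}(q_{j+1},q_{j+2})\le s_j/4=s_{j+2}$. Hence $H_{j+2}\subseteq H_{j+1}$, and the induction continues. The values $h_j(q_{j+1})$ are non-decreasing in $j$.

By Lemma 2.3(1), the Hessian of $h_j-\ell_j$ is at least $\Lambda/4>0$. The Hessian of $\ell_j$ vanishes at $q_j$. By smoothness and compactness, its value at $q_{j+1}$ tends to zero as $j\to\infty$. For large $J$, Lemma 6.1 thus shows that $q:=q_{J+1}$ lies in $Q$. This point belongs to $H_1,\dots,H_J$, so (6.1) yields

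$$\max_H\ell_0\le h_0(q_1)\le h_J(q)\le\ell_0(q)+\rho^2\,\mathsf r_H(u)+\Lambda\rho^2 .$$

Letting $\mu\to0$ completes the proof. ∎

**Theorem 6.3.** Suppose that $w(Q)\le\beta$ with $0<\beta\le\rho$, and that $\kappa\rho^2\ln(e\rho/\beta)\le c$. Then

$$w(H)\le2\beta\qquad\text{and}\qquad n^{-1/2}\,\mathbb E\,\mathsf r_H(g)\le C\kappa\beta\ln(e\rho/\beta).$$

*Proof.* Fix $j$ and two $j$-chains $\mathbf q,\mathbf q'$. Put $\Delta_i=|\log_oq_i-\log_oq_i'|$, and interpolate between the chains linearly in normal coordinates. Along the way, consecutive points stay within distance $4s_i$.

By Lemma 2.3, moving $q_i$ changes $\Phi_j$ at rate at most $C\kappa s_i\cdot\kappa s_j^3$ through the parallel transports. For $i\ge j$, there is an additional rate $C\kappa s_j^2$ through $\Phi$. The weights $b_i=2^{-i/2}+\mathbf 1\{i\ge j\}$, $1\le i\le j+2$, have a bounded sum, and

$$|\Phi_j(\mathbf q)-\Phi_j(\mathbf q')|\le C\kappa s_j^2\sum_ib_i^2\Delta_i\le C\kappa s_j^2\Big(\sum_ib_i^2\Delta_i^2\Big)^{1/2}.$$

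By the Sudakov–Fernique inequality [Ver18, Theorem 7.2.11], a centered Gaussian process with smaller increments in $L^2$ has a smaller expected supremum. We compare $\langle g,\Phi_j(\mathbf q)\rangle$ with $C\kappa s_j^2\sum_ib_i\langle g_i,\log_oq_i\rangle$, where the $g_i$ are independent copies of $g$. Since $\Phi_j$ attains the value $0$, absolute values cost at most a factor $2$. Together with $|\Phi_j|\le C\kappa s_j^3$, this gives

$$n^{-1/2}\,\mathbb E\,\mathsf r_j(g)\le C\kappa\min\{w(H),s_j\}.$$

Let $\beta'=\max\{\beta,w(H)\}\le\rho$. Summing over $j$ gives $n^{-1/2}\mathbb E\,\mathsf r_H(g)\le C\kappa\beta'\ln(e\rho/\beta)$. Lemma 6.2 now implies $w(H)\le\beta+\beta'/2$ if $c$ is small. Hence $\beta'\le2\beta$, and both claims follow. ∎

### 6.2 Hard Objectives

In positive curvature, the distance to a convex set need not be convex. We use the following substitute. Let $0<\varepsilon\le1/3$ and put $\bar\kappa:=\kappa\ln(1/\varepsilon)$.

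**Lemma 6.4.** Let $\rho\le1/10$ with $\bar\kappa\rho^2\le1/288$, and let $H\subseteq B_\rho(o)$ be nonempty, closed and convex. There is a convex, 1-Lipschitz function $F\ge0$ on $B_{5/4}(o)$ that vanishes on $H$ and satisfies $F\ge c\min\{\operatorname{dist}(\cdot,H),\rho\}$ wherever $\operatorname{dist}(\cdot,H)\ge\varepsilon$.

*Proof.* For $\kappa=0$, take the distance itself. Otherwise, let $\varphi=\kappa^{-1/2}\sin(\sqrt\kappa\operatorname{dist}(\cdot,H))$ on $B_{3\rho}(o)$.

Along unit-speed geodesics, $\varphi''\ge-\kappa\varphi$ holds in the sense of distributions [AB03]. Indeed, the ball is CAT$(1)$ after scaling by $\sqrt\kappa$, so the Euclidean cone over it is CAT$(0)$ [BH99, II.3.14]. The distance from $(y,t)$ to the convex subcone over $H$ is $t\sqrt\kappa\,\varphi(y)$. Its convexity on the flat sector over a geodesic is the stated inequality.

Put $\alpha=1/\ln(1/\varepsilon)\le1$, $\sigma=4\kappa\operatorname{dist}^2(o,\cdot)$ and $G=\varphi^{1+\alpha}e^\sigma$. We have $\sigma''\ge4\kappa$ and $|\sigma'|\le24\kappa\rho$. Where $\varphi>0$, set $z=\varphi'/\varphi$. Then

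$$\frac{G''}G\ge-2\kappa+\alpha(1+\alpha)z^2+2(1+\alpha)z\sigma'+\sigma'^2+\sigma''\ge2\kappa-\frac{\sigma'^2}\alpha\ge0 .$$

Since $G\ge0$, it is convex on all of $B_{3\rho}(o)$. It is $C$-Lipschitz and at most $8\rho$. As $\varepsilon^\alpha=1/e$, it is at least $c\operatorname{dist}(\cdot,H)$ wherever this distance is at least $\varepsilon$.

The maximum of $G$ and $9(\operatorname{dist}(o,\cdot)-2\rho)$ agrees with the latter function near $\partial B_{3\rho}(o)$. Extend it by that function and divide by the Lipschitz constant. ∎

The next lemma is the classical argument for the $\ell_\infty$-norm; see [NY83, BGP17].

**Lemma 6.5.** Let $F_i^\pm\ge0$, $1\le i\le m$, be convex and 1-Lipschitz on $B_{5/4}(o)$. Assume that

1. $\max\{F_i^+,F_i^-\}>\varepsilon$ on $\mathcal B$ for each $i$;
2. $f_s:=\max_iF_i^{s_i}$ has a zero in $\mathcal B$ for each $s\in\{\pm\}^m$.

Then there are cut oracles for the $f_s$ such that, for uniformly random $s$, any randomized method with $N$ calls finds an $\varepsilon$-minimizer with probability at most $2(N+1)/m$.

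*Proof.* At a point $p$, the oracle scans the pairs $(i,\pm)$ by decreasing value of $F_i^\pm(p)$, breaking ties in a fixed order. It inspects $s_i$ for each scanned pair and stops at the first pair whose sign matches. It returns that function and its subgradient of least norm.

The answers depend only on the inspected signs. Each newly inspected sign ends the scan with probability $1/2$, so a call inspects at most two new signs in expectation. Treat the output as one more call. If $f_s\le\varepsilon$ there, then all $m$ signs are inspected, by the first assumption. Markov's inequality gives the claim. ∎

**Theorem 6.6.** Let $\mathcal M$ satisfy Assumption 2.1, let $0<\varepsilon\le1/3$, and put $\bar\kappa=\kappa\ln(1/\varepsilon)$. Suppose that a randomized method makes at most $N$ calls and returns an $\varepsilon$-minimizer with probability at least $1/2$, for every convex 1-Lipschitz $f$ on $\mathcal B$ and every cut oracle. Then

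$$N+1\ge c\,\min\Big\{n,\ \frac1{\varepsilon^2},\ \frac1{\bar\kappa\,\varepsilon^2},\ \frac{n^{1/4}}{\sqrt{\bar\kappa}\,\varepsilon}\Big\},$$

where the last two entries are omitted if $\kappa=0$. The same bound holds for subgradient oracles.

*Proof.* Let $m$ be the integer part of $c_1$ times the minimum. We may assume $m\ge1$. Set

$$a=C_2\varepsilon,\qquad\rho=2a\sqrt m,\qquad\beta=a(1+m/\sqrt n)\le\rho .$$

We first fix $C_2\ge4$ large and then $c_1$ small. Then $m\le n/2$ and $\rho\le1/10$, and $\bar\kappa\rho^2(1+m/\sqrt n)$ is below any prescribed absolute constant. Note also that $\ln(e\rho/\beta)\le\ln(1/\varepsilon)$.

Let $u_1,\dots,u_m$ be a uniformly random orthonormal system, and put $y_s=\exp_o(a\sum_is_iu_i)$. For each $i$, let $H^i$ be the hull of

$$Q^i=\exp_o\Big\{a\sum_{j\ne i}s_ju_j+v:\ s\in\{\pm\}^m,\ |v|\le a\Big\}\subseteq B_\rho(o).$$

This set contains every $y_s$, does not involve $u_i$, and has $w(Q^i)\le\beta$.

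Given the other vectors, $u_i$ is uniform on the unit sphere of a subspace $V$ of dimension at least $n/2$. Let $g_V$ be the projection of $g$ onto $V$. Since $\mathsf r_{H^i}$ is a seminorm, Jensen's inequality and Theorem 6.3 give, conditionally on the other vectors,

$$\mathbb E\,\mathsf r_{H^i}(u_i)=\frac{\mathbb E\,\mathsf r_{H^i}(g_V)}{\mathbb E|g_V|}\le Cn^{-1/2}\,\mathbb E\,\mathsf r_{H^i}(g)\le C\bar\kappa\beta\le\frac a{260\rho^2}.$$

Call $i$ *good* if $65\rho^2\,\mathsf r_{H^i}(u_i)\le a/2$. Each index is good with probability at least $1/2$. We can therefore fix a system with at least $m/2$ good indices.

For good $i$, let $H^{i,\pm}\subseteq H^i$ be the hull of $\{y_s:s_i=\pm\}$. Lemma 6.2, applied to $\mp u_i$, shows that

$$\pm\langle u_i,\log_oy\rangle\ge a/2\quad\text{for all }y\in H^{i,\pm}.$$

Since $\log_o$ is 2-Lipschitz, the two hulls are at least $a/2$ apart. Every point is thus at distance at least $a/4$ from one of them.

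Let $F_i^\pm$ be the functions that Lemma 6.4 assigns to $H^{i,\pm}$. Then $\max\{F_i^+,F_i^-\}\ge ca/4>\varepsilon$ by the choice of $C_2$, and all $F_i^{s_i}$ vanish at $y_s$. Lemma 6.5, applied to the good indices, gives $N+1\ge m/8$. ∎

**Remark 6.7.** For $\kappa=0$, Theorem 6.6 gives the Euclidean bound $c\min\{n,\varepsilon^{-2}\}$. The same bound holds in hyperbolic space of curvature in $[-1,0)$. In the suitably scaled Klein model, $\mathcal B$ is uniformly bi-Lipschitz to a Euclidean ball, and the hyperplanes $x_i=\pm C\varepsilon$ are totally geodesic. Their distance functions satisfy the assumptions of Lemma 6.5 for $m\le c\min\{n,\varepsilon^{-2}\}$. This is the construction of [CB23, Theorem 8]. The gain in Theorem 5.3 is therefore due to the *variation* of the curvature.

## 7 Conclusion

For bundle methods with convex cuts, flat space is not the easiest geometry. At accuracy $n^{-1/2}$, a random perturbation of an almost flat hyperbolic metric lowers the worst-case number of calls from order $n$ to at most $n^{24/25}$, up to logarithms. No manifold satisfying Assumption 2.1 lowers it below $n^{3/4}$, again up to logarithms. By Theorem 6.6, a polynomial gain over Euclidean space can only occur for $\varepsilon^{-4/3}<n<\varepsilon^{-4}$.

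Three questions are not settled here. The best exponent lies between $3/4$ and $24/25$, and we have not tried to optimize the latter. We have no efficient implementation of Algorithm 4.1. Finally, its analysis uses the convexity of the level sets of the model, so it does not show that curvature can help a method that receives only subgradients.

## Appendix A: Remainder Bound

We prove Lemma 2.3. By polarization, the curvature tensor has norm at most $C\kappa$ as a multilinear map, with $C$ independent of $n$. Item 1 follows from the Rauch and Hessian comparison theorems. For $d=\operatorname{dist}(p,q)\le2$, the Jacobi field estimates of [Kar77] give

$$\|\nabla_p\log_pq+\mathrm{id}\|\le C\kappa d^2,\qquad\|D_q\log_pq-\mathrm P_{p\leftarrow q}\|\le C\kappa d^2 .$$

If $p$ or $q$ moves with unit speed, the connecting geodesic varies by a Jacobi field of norm at most $C$. The covariant derivative of $\mathrm P_{p\leftarrow q}$ is the integral along the geodesic of the curvature operator of this field and the tangent. It is therefore at most $C\kappa d$, which proves item 2. Moving $y$ away from $q$ along a geodesic, we deduce

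$$\|\mathrm P_{p\leftarrow q}\mathrm P_{q\leftarrow y}-\mathrm P_{p\leftarrow y}\|\le C\kappa s^2 .$$

Up to errors $O(\kappa s^2)$, the covariant derivatives of $\Phi$ in $p$, $q$ and $y$ are

$$-\mathrm{id}+\mathrm{id},\qquad-\mathrm P_{p\leftarrow q}+\mathrm P_{p\leftarrow q},\qquad\mathrm P_{p\leftarrow y}-\mathrm P_{p\leftarrow q}\mathrm P_{q\leftarrow y},$$

respectively. All three are thus $O(\kappa s^2)$. Since $\Phi(p,p,y)=0$, integration in the second argument gives the bound on $\|\Phi\|$. ∎
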